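# Full Kernel Matrix Transfer with a Near-Optimal Number of Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational knowledge distillation trains a student to reproduce the $n\times n$ kernel matrix of a teacher. To avoid the quadratic size, practical losses read only part of this matrix: similarities to landmark points, or a set of pairs. In this work, we determine how much has to be read. We consider unit-norm features, a teacher kernel of rank $d$, students of arbitrary width, and $\mathcal O(nk)$ similarities selected before training. The distortion of a loss measures how much its ratio to the full squared Frobenius loss can vary over students.

For $n\ge Ck^4$ and small $\epsilon$, distortion $1+\epsilon$ becomes attainable at $k=d^{3/2}/\epsilon^2$, up to factors polylogarithmic in $d/\epsilon$. Below this budget, the optimal distortion is a staircase. For $k=d^a$ with $a>1$ away from the jumps, it converges to the integer $\lceil 1/(2a-2)\rceil$ as $d\to\infty$. The upper bounds hold for every $n$ and come from an explicit loss that combines $d$ landmarks with random pairs of residual features. The lower bounds hold for every function of the selected similarities.

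## 1 Introduction

Knowledge distillation improves a student network with information from a teacher [2]. A popular choice of information is the similarity between examples [3, 4, 5]. The natural objective is then
$$\ell=\|K_{\mathcal S}-K_{\mathcal T}\|_F^2, \tag{1}$$
where $K_{\mathcal S}$ and $K_{\mathcal T}$ are the kernel matrices of the two networks on $n$ examples. It has $n^2$ terms, so most methods replace it with the pairs inside a mini-batch.

Qian, Li and Hu [1] asked whether a partial matrix of size linear in $n$ can transfer the full matrix. Their method, KDA, matches the similarities between examples and class centers. Their analysis bounds $\|K_{\mathcal S}-K_{\mathcal T}\|_F$ by a multiple of the partial error plus an additive Nyström error. This bound is one-sided, and the additive term must cover the Nyström error of the student, which changes during training. It leaves open how faithfully a partial matrix can represent (1), and how large it has to be.

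In this work, we answer both questions up to logarithmic factors. We allow $k$ landmarks, $nk$ pairs, and an arbitrary function of the resulting similarities. Since the student is optimized against the loss, we require one guarantee for all students simultaneously. Unless stated otherwise, features have unit norm, the teacher has rank at most $d$, and the width of the student is unrestricted. Our contributions are as follows.

- We give a loss that approximates (1) within $1\pm\epsilon$ from $d$ landmarks and $\tilde{\mathcal O}(nd^{3/2}/\epsilon^2)$ pairs. The hidden factor is polylogarithmic in $d/\epsilon$ and does not depend on $n$. The result extends to teachers of any rank and to the class centers of KDA, with an additive term that depends only on the teacher and is multiplied by $\epsilon$.
- For each fixed integer $J\ge 2$, a variant attains distortion $(1+\epsilon)J$ from $\tilde{\mathcal O}(nd^{1+1/(2J)}/\epsilon^2)$ pairs.
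- We prove matching lower bounds for well-conditioned teachers and $n\ge Ck^4$. Distortion $1+\epsilon$, for small $\epsilon$, requires $k=\Omega(d^{3/2}/\epsilon^2)$. Any fixed distortion below $J+1$ requires $k=\Omega(d^{1+1/(2J)})$.
- We show that neither landmarks alone nor weighted squared errors on pairs can reach these rates.

The table summarizes the worst-case distortion for $d\to\infty$ and $n\ge Ck^4$.

| Budget $k$ | Landmarks only | Weighted pairs only | Optimal |
|---|---|---|---|
| $d\log^8d$ | $\Omega(d)$ | $\tilde\Omega(\sqrt d)$ | $\Theta(\log d/\log\log d)$ |
| $d^a$, $7/6<a<5/4$ | $\Omega(d)$ | $\Omega(d^{1-a/2})$ | $3+o(1)$ |
| $d^a$, $5/4<a<3/2$ | $\Omega(d)$ | $\Omega(d^{1-a/2})$ | $2+o(1)$ |
| $d^a$, $3/2<a<2$ | $\Omega(d)$ | $\Omega(d^{1-a/2})$ | $1+o(1)$ |

Our results count similarities, not running time. The lower bounds concern selections that are fixed before the student is seen. Those for general losses use students whose width may grow with $n$.

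## 2 Related Work

### 2.1 Knowledge distillation

Relational methods compare distances [3], kernel values [4] or normalized inner products [5] within mini-batches. Dong et al. [6] analyze relational distillation as spectral clustering. The closest work is [1], from which we take the objective and the use of feature averages as landmarks. We keep its landmark term and identify what must be added to it.

### 2.2 Nyström method and entry sampling

The Nyström method approximates a given kernel matrix from landmarks [7, 8]. Computing a quantity exactly on a subspace and sampling the remainder is also the idea of Hutch++ [9]; see [10] for Frobenius norms. These methods treat a matrix that does not depend on the random choices. A trained student does depend on them.

Uniform guarantees for entry sampling are studied in matrix completion. Bhojanapalli and Jain [11] recover all strongly incoherent matrices of rank $r$ from a fixed set of $\mathcal O(nr^2)$ entries. Krahmer and Stöger [12] show that the nuclear norm program can be ill-conditioned by a dimension-dependent factor. The works [13, 14] compare sampled and full losses, with an additive error, for classes with bounded entries. We obtain a relative error without any rank or incoherence condition on the student.

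Our sampling lemma follows the chaining argument of Rudelson and Vershynin [15]. It bounds covering numbers by counting the updates of a learning algorithm, as in Zhang [17] and, recently, Burstein, Iosevich and Krause [18]. The log-determinant potential is taken from Christiano [16]. The lower bound uses a reweighting theorem of Cohen et al. [19].

## 3 Kernel Matrix Transfer with Landmarks and Pairs

Let $X_{\mathcal S}$ and $X_{\mathcal T}$ contain the features as columns, so that $K_{\mathcal S}=X_{\mathcal S}^\top X_{\mathcal S}$ and $K_{\mathcal T}=X_{\mathcal T}^\top X_{\mathcal T}$. Write $\Delta=K_{\mathcal S}-K_{\mathcal T}$. A *normalized* kernel is a positive semidefinite (PSD) matrix with unit diagonal. The norm $\|\cdot\|$ is the spectral norm, and $C,c$ denote positive absolute constants that may change between occurrences.

A *design* consists of a matrix $P\in\mathbb R^{n\times m}$ and a set of pairs $\Omega$. Both may depend on the teacher. The landmarks are the columns of $X_{\mathcal S}P$, which covers sampled examples as well as class centers. A *loss* $\hat\ell$ is any function of the teacher, of $K_{\mathcal S}P$, and of the entries of $K_{\mathcal S}$ on $\Omega$. The design has *budget* $k$ if $m\le k$ and $|\Omega|\le nk$.

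A loss has *distortion* $\kappa$ if, for some $\lambda>0$,
$$\lambda\ell\le\hat\ell\le\kappa\lambda\ell\qquad\text{for all normalized }K_{\mathcal S}.$$
Let $\kappa^*(n,d,k)$ be the infimum of the distortion at budget $k$, for the worst normalized teacher of rank at most $d$.

### 3.1 Residual Pairs

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns and rows $u_i$, and let $\Pi=I-UU^\top$. Define
$$N=\Pi K_{\mathcal S}\Pi,\qquad R=\Pi K_{\mathcal T}\Pi,\qquad M=N-R.$$
By orthogonality,
$$\ell=\ell_0+\|M\|_F^2,\qquad \ell_0=2\|\Delta U\|_F^2-\|U^\top\Delta U\|_F^2\ge0. \tag{2}$$
The landmarks $X_{\mathcal S}U$ determine $\ell_0$. The matrix $N$ is the Gram matrix of the residual features $x_{\mathcal S}^i-X_{\mathcal S}Uu_i$. Each entry $N_{ij}$ can be computed from $K_{\mathcal S}U$ and $(K_{\mathcal S})_{ij}$.

If the columns of $U$ are normalized class indicators, the landmarks are rescaled class centers. A residual is then the difference between a feature and its class center.

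We measure what the landmarks miss in the teacher by
$$\tau=\|R\|_F^2+(\operatorname{tr}R)^2/d.$$
In particular, $\tau=0$ when $U$ spans the range of $K_{\mathcal T}$.

It is convenient to assume that the data are *balanced*:
$$\|u_i\|^2\le 3d/n,\qquad R_{ii}\le 3\operatorname{tr}R/n\qquad\text{for all }i. \tag{3}$$
This loses no generality. Replace example $i$ by
$$c_i=1+\lfloor n\|u_i\|^2/d+nR_{ii}/\operatorname{tr}R\rfloor$$
copies, omitting the last term if $R=0$. Divide the features and the row $u_i$ of each copy by $\sqrt{c_i}$. This replaces $U$ by $EU$, and each of $\Delta,N,R$ by its conjugate under an isometry $E$. It preserves $\ell$, $\ell_0$, $\tau$ and a zero diagonal of $\Delta$. There are at most $3n$ copies, and they satisfy (3). Every new similarity is a known multiple of an old one.

It remains to estimate $\|M\|_F^2$. The difficulty comes from pairs whose residuals have very different lengths. We therefore compare examples only within groups of similar residual length, and drop the longest residuals. Algorithm 1 gives the loss.

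> **Algorithm 1: Transfer with Landmarks and Residual Pairs**
>
> **Input:** balanced data, landmark matrix $U$, accuracy $\epsilon\in(0,1/2]$, and an integer $1\le J\le\Lambda:=\log(ed/\epsilon)$.
>
> **Before training:** draw $q=\lceil nd^{1+1/(2J)}\epsilon^{-2}\Lambda^5\rceil$ independent uniform pairs $\omega_1,\dots,\omega_q\in[n]^2$.
>
> **Given a student:**
> 1. Compute $\ell_0$ and $t_i=N_{ii}+R_{ii}$. Let $r_i$ be the position of $i$ when $t$ is sorted in decreasing order, with ties broken by index.
> 2. Let $n_w=nd^{-w/J}$. For $1\le w<J$, group $w$ consists of the examples with $n_w<r_i\le n_{w-1}$. Group $J$ consists of those with $r_i\le n_{J-1}$.
> 3. Keep $\omega_h=(i,j)$ if $i$ and $j$ are in the same group and $r_i,r_j>\epsilon^2n/d$.
>
> **Output:** $\displaystyle\hat\ell=\ell_0+\frac{n^2}{q}\sum_{\omega_h\text{ kept}}M_{\omega_h}^2$.

### 3.2 Guarantee for All Students

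Write $\|F\|_\Omega^2=\frac{n^2}{q}\sum_hF_{\omega_h}^2$. Define
$$\mathcal P(\alpha,\beta)=\{Z\succeq0:\ \max_iZ_{ii}\le\alpha,\ \operatorname{tr}Z\le\beta\},$$
$$\mathcal F(\alpha,\beta,\sigma)=\{Z-Z':\ Z,Z'\in\mathcal P(\alpha,\beta),\ \|Z-Z'\|_F\le\sigma\}.$$
The following lemma shows that the cost of sampling this class is governed by the product $\alpha\beta$.

**Lemma 1.** *Let $\xi^2=\frac{n^2}{q}\,\alpha\beta\log^3(e+q\alpha/\beta)$. Then*
$$\mathbb E\sup_{F\in\mathcal F(\alpha,\beta,\sigma)}\big|\|F\|_\Omega^2-\|F\|_F^2\big|\le C(\sigma\xi+\xi^2).$$

*Proof.* By scaling, assume $\alpha=1$. Fix the sample. We first cover $\mathcal P=\mathcal P(1,\beta)$ in the metric $\max_h|Z_{\omega_h}-Z'_{\omega_h}|$.

The function $\Phi(Z)=-\log\det(I+Z)$ is strictly convex and takes values in $[-\beta,0]$ on $\mathcal P$. Its second derivative in a symmetric direction $H$ satisfies
$$\|(I+Z)^{-1/2}H(I+Z)^{-1/2}\|_F^2\ge\frac{H_{ij}^2}{(1+Z_{ii})(1+Z_{jj})}\ge\frac{H_{ij}^2}{4}. \tag{4}$$

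Take $Z\in\mathcal P$ and $0<\eta\le1$. Round each $Z_{\omega_h}$ to a nearest multiple $y_h$ of $\eta$. There are at most $5/\eta$ possible values. For $\mathcal A\subseteq[q]$, let $Z^{\mathcal A}$ minimize $\Phi$ over the matrices in $\mathcal P$ whose entry at $\omega_h$ is within $\eta/2$ of $y_h$ for all $h\in\mathcal A$. This set is compact and convex, and it contains $Z$.

Start from $\mathcal A=\emptyset$. While some $h$ has $|Z^{\mathcal A}_{\omega_h}-Z_{\omega_h}|>2\eta$, add it to $\mathcal A$. The new minimizer was feasible before, and it differs from the old one by at least $\eta$ at $\omega_h$. First-order optimality and (4) show that the minimum increases by at least $\eta^2/8$. The process therefore stops with $|\mathcal A|\le u:=8\beta/\eta^2$.

The final matrix depends only on $\mathcal A$ and $(y_h)_{h\in\mathcal A}$. If $u\le q$, the covering number at radius $2\eta$ is thus at most
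$$\sum_{s\le u}\binom qs(5/\eta)^s\le\Big(\frac{5eq}{u\eta}\Big)^u\le(2q/\beta)^{8\beta/\eta^2}.$$
For $\eta<\sqrt{8\beta/q}$ we use instead the bound $(5/\eta)^q$, obtained by rounding every sampled entry. Covers of $\mathcal F$ follow by taking differences. Integrating the two bounds, the covering numbers $\mathcal N(\eta)$ of $\mathcal F$ satisfy
$$\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta\le C\sqrt\beta\,\log^{3/2}(e+q/\beta).$$

Let $\mathcal E$ be the expectation in the lemma, and put $\varrho^2=\sup_{F\in\mathcal F}\sum_hF_{\omega_h}^2$. For $F,F'\in\mathcal F$,
$$\Big(\sum_h(F_{\omega_h}^2-F_{\omega_h}'^2)^2\Big)^{1/2}\le2\varrho\max_h|F_{\omega_h}-F'_{\omega_h}|.$$
Since $0\in\mathcal F$, symmetrization and Dudley's inequality [20] give
$$\mathcal E\le C\frac{n^2}{q}\sqrt\beta\,\log^{3/2}(e+q/\beta)\,\mathbb E\varrho .$$
Finally, $\mathbb E\varrho^2\le\frac q{n^2}(\sigma^2+\mathcal E)$. Hence $\mathcal E\le C\xi\sqrt{\sigma^2+\mathcal E}$, which implies the claim. ∎

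**Theorem 1.** *Let $K_{\mathcal T}$ be any PSD matrix and let $U$ have $d$ orthonormal columns. Run Algorithm 1 after balancing. With probability at least $0.9$, the following hold for every PSD matrix $K_{\mathcal S}$ with the same diagonal as $K_{\mathcal T}$.*

*(a) If $J=1$, then $|\hat\ell-\ell|\le C\epsilon(\ell+\tau)$.*

*(b) If $\tau=0$, then $(1/J-C\epsilon)\,\ell\le\hat\ell\le(1+C\epsilon)\,\ell$.*

*Proof.* For a set $\mathcal I$, let $M_{\mathcal I}$ agree with $M$ on $\mathcal I\times\mathcal I$ and vanish elsewhere. Let $\ell_J$ be $\ell_0$ plus the sum of $\|M_{\mathcal I}\|_F^2$ over the $J$ groups. We will prove
$$|\hat\ell-\ell_J|\le C\epsilon(\ell+\tau). \tag{5}$$
The case $\ell=0$ is trivial. Both sides are homogeneous under a common scaling of the two kernels, so assume $\ell+\tau=1$. Then $\|M\|_F\le1$, $\|R\|\le1$ and $\|N\|\le2$.

*Step 1: the landmarks control the residual lengths.* Let $A=(I-\frac12UU^\top)\Delta U$, with rows $a_i$. Then $\|A\|_F\le\|\Delta\|_F$ and $\Delta=M+AU^\top+UA^\top$. Since $\Delta_{ii}=0$,
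$$t_i=2R_{ii}-2\langle a_i,u_i\rangle .$$
By (3), we have $\sum_iR_{ii}^2\le 3d\tau/n$ and $\sum_i\langle a_i,u_i\rangle^2\le3d\ell/n$. Therefore $\|t\|_2\le6\sqrt{d/n}$. For every real $x>0$, this gives
$$\max_{r_i>x}t_i\le6\sqrt{\frac d{nx}},\qquad\sum_{r_i\le x}t_i\le6\sqrt{\frac{dx}n}. \tag{6}$$
The squared norm of row $i$ of a PSD matrix $Z$ is at most $\|Z\|Z_{ii}$. Thus
$$\sum_{r_i\le x}\sum_jM_{ij}^2\le4\sum_{r_i\le x}t_i\le24\sqrt{dx/n}. \tag{7}$$
With $x=\epsilon^2n/d$, it follows that the dropped examples contribute at most $48\epsilon$ to $\ell_J$.

*Step 2: decomposition of the kept entries.* For $1\le w\le J$, let $\mathcal I_w=\{i:n_w<r_i\le n_{w-1}\}$. These are the groups, except that $\mathcal I_J$ omits the first $n/d$ positions.

To cover those positions, let $b_*=\lceil\log_2(1/\epsilon)\rceil$ and
$$\mathcal H_b=\{i:\ \max(4^{-b},\epsilon^2)\,n/d<r_i\le n_{J-1}\},\qquad 0\le b\le b_*.$$
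Note that $\mathcal H_0=\mathcal I_J$. The kept entries of $M$ split into pieces with disjoint supports:
$$M_{\mathcal I_w}\quad(1\le w\le J),\qquad M_{\mathcal H_b}-M_{\mathcal H_{b-1}}\quad(1\le b\le b_*).$$

By (6), $M_{\mathcal I_w}=N_{\mathcal I_w}-R_{\mathcal I_w}$ belongs to $\mathcal F(\alpha,\beta,1)$ with
$$\alpha=6\sqrt{d/(nn_w)},\qquad\beta=6\sqrt{dn_{w-1}/n},\qquad\alpha\beta=36\,d^{1+1/(2J)}/n.$$

The piece with index $b$ equals $(N_{\mathcal H_b}+R_{\mathcal H_{b-1}})-(R_{\mathcal H_b}+N_{\mathcal H_{b-1}})$. Each of its nonzero entries has a row or a column in position at most $4^{1-b}n/d$. By (6) and (7), it belongs to $\mathcal F(\alpha,\beta,\sigma)$ with
$$\alpha=6\cdot2^bd/n,\qquad\beta=6d^{1/(2J)},\qquad\sigma^2=96\cdot2^{-b}.$$
None of these classes depends on the student.

*Step 3: sampling.* In every class $\alpha/\beta\le2d/(\epsilon n)$, so the logarithm in Lemma 1 is at most $C\Lambda$. Hence $\xi\le C\epsilon/\Lambda$ for the first $J$ classes, and $\xi\le C2^{b/2}\epsilon/\Lambda$ for the class with index $b$. The expected suprema in Lemma 1 sum to at most
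$$C(J+b_*)\frac{\epsilon}{\Lambda}+C\sum_{b\le b_*}2^b\epsilon^2\le C\epsilon .$$
Markov's inequality and Step 1 prove (5) for all students at once.

*Step 4: comparison with the full loss.* If $J=1$, then $\ell_J=\ell$, which gives (a).

If $\tau=0$, then $M=N$ is a Gram matrix $Z^\top Z$. Let $Z_w$ contain the columns of $Z$ in group $w$. Then
$$\|N\|_F=\Big\|\sum_wZ_wZ_w^\top\Big\|_F\le\sum_w\|Z_w^\top Z_w\|_F\le\Big(J\sum_w\|Z_w^\top Z_w\|_F^2\Big)^{1/2}.$$
So $\ell/J\le\ell_J\le\ell$, which gives (b). ∎

Theorem 1(a) gives a guarantee for training. For small $\epsilon$ and any family of students with the prescribed diagonal, a minimizer of $\hat\ell$ has full loss at most $(1+C\epsilon)\min\ell+C\epsilon\tau$.

Equal diagonals are used only in Step 1. For unnormalized features, as in [1], one also reads the diagonal of $K_{\mathcal S}$. The same proof then gives (a) with $\tau$ replaced by $\tau+\frac nd\sum_i\Delta_{ii}^2$.

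The term $\tau$ can also be absorbed when a narrow student learns from a wide teacher.

**Corollary 1.** *Let $J=1$ and let $U$ consist of $d$ leading eigenvectors of $K_{\mathcal T}$. On the event of Theorem 1, $|\hat\ell-\ell|\le C\epsilon\ell$ whenever the diagonals agree and at least one of the two kernels has rank at most $d$.*

*Proof.* If the teacher has rank at most $d$, then $\tau=0$. Otherwise, let $Q$ project onto the range of $K_{\mathcal S}$. The Eckart–Young theorem gives $\|R\|_F^2\le\ell$. Since the traces agree, Ky Fan's inequality gives
$$\operatorname{tr}R\le\operatorname{tr}K_{\mathcal T}-\operatorname{tr}(QK_{\mathcal T})=\operatorname{tr}(Q\Delta)\le\sqrt{d\ell}.$$
Thus $\tau\le2\ell$. ∎

### 3.3 Limits of Any Selection

Algorithm 1 ignores the similarities between different groups. We now show that no design of comparable size can recover them.

In this subsection, the teacher $Y=K_{\mathcal T}$ is *well-conditioned*: it is normalized, has rank at most $d$, and satisfies $\|Y\|\le2n/d$. An example is a teacher that maps $d$ classes of nearly equal size to orthonormal vectors.

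For a PSD matrix $Z$ with diagonal part $D_Z$, and small $s>0$, consider the normalized student
$$K_s(Z)=(I-sD_Z)^{1/2}\,Y\,(I-sD_Z)^{1/2}+sZ.$$
As $s\to0$,
$$\frac{K_s(Z)-Y}{s}\to\Delta(Z):=Z-\tfrac12(D_ZY+YD_Z).$$
Every row of $Y$ has squared norm at most $2n/d$, so
$$\|\Delta(Z)-Z\|_F\le\sqrt{2n/d}\;\|D_Z\|_F. \tag{8}$$

Call a symmetric matrix $B$ *invisible* if $BP=0$ and $B$ vanishes on $\Omega$ and on the diagonal. If $Z^+-Z^-$ is invisible, then $K_s(Z^+)-K_s(Z^-)=s(Z^+-Z^-)$. Every loss therefore takes the same value on these two students. Letting $s\to0$, its distortion is at least
$$\|\Delta(Z^+)\|_F^2\,/\,\|\Delta(Z^-)\|_F^2. \tag{9}$$

To construct invisible matrices for arbitrary landmarks, we use the following result.

**Lemma 2** (Cohen et al. [19, Theorem 2]). *For every matrix $\bar P$ with $m'$ columns and every $\gamma>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $m'/\gamma$ of which differ from $1$, such that the orthogonal projector onto the range of $W\bar P$ has all diagonal entries at most $\gamma$.*

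The next lemma is the main construction. It hides the correlations between sets of very different sizes.

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds. Let $J\ge1$, $0<\theta\le1/2$, $k\ge\theta^{-J}$ and $n\ge C_1k^3(m+d)$. Consider a design with $m$ landmarks and at most $nk$ pairs, and put $x=(k/n)^{1/2}\theta^{1/4}$. Then there exist:*

- *unit vectors $f_0,\dots,f_J$ with disjoint supports and $\|f_a\|_\infty^2\le16\theta^{-a}/n$,*
- *an invisible matrix $B$ with $BY=0$,*
- *a PSD matrix $\Gamma$,*

*such that $H=\sum_{a\ne b}f_af_b^\top$ satisfies*
$$\pm(B-H)\preceq\Gamma,\qquad\|D_\Gamma\|_F\le CJ^2x,\qquad\|\Gamma\|_F\le CJ^2kx.$$

*Proof.* We will use that $\pm A\preceq A'$ implies $\|A\|_F\le\|A'\|_F$. This follows by comparing diagonal entries in an eigenbasis of $A$.

*Step 1: the vectors.* Regard $\Omega$ as an undirected graph. At least $3n/4$ examples have degree at most $8k$. We work on these examples and extend all vectors and matrices by zero.

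Let $m'=m+d$, and let $\bar P$ consist of the columns of $P$ and $d$ columns spanning the range of $Y$, restricted to these examples. Apply Lemma 2 with $\gamma=4m'/n$. Let $Q$ be the resulting projector and let $V=\{i:W_{ii}=1\}$, so that $|V|\ge n/2$.

Choose disjoint sets $V_0,\dots,V_J\subseteq V$ uniformly at random, with sizes $v_a=\lceil\theta^an/8\rceil$. These sizes satisfy
$$\sum_av_a\le n/2,\qquad v_a\ge2m',\qquad v_b/v_a\le2\theta\quad(a<b).$$
Let $\deg_b(j)$ count the neighbors of $j$ in $V_b$. For $a<b$, and conditionally on $j\in V_a$, this number is hypergeometric with mean at most $32kv_b/n$. Its variance is at most its mean, and $kv_b/n\ge1/8$. So its second moment is at most $C(kv_b/n)^2$. We can therefore fix the sets so that
$$\sum_{a<b}\chi_{ab}\le CJ^2,\qquad\chi_{ab}:=\frac{n}{kv_b}\Big(\frac1{v_a}\sum_{j\in V_a}\deg_b(j)^2\Big)^{1/2}. \tag{10}$$

An extreme point of $\{f\in[-1,1]^{V_a}:\bar P^\top f=0\}$ has at most $m'$ coordinates strictly between $-1$ and $1$. Normalize it to obtain $f_a$. Then $\|f_a\|_\infty^2\le2/v_a$. Moreover $Qf_a=0$, because $W$ is the identity on $V_a$. In particular, $HQ=0$.

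*Step 2: the observed pairs.* Let $G$ be the restriction of $H$ to the edges of $\Omega$. For $a<b$ and $i\in V_b$, let $g_{ia}$ be row $i$ of $G$ restricted to $V_a$. Then
$$G=\sum_{a<b}\sum_{i\in V_b}(e_ig_{ia}^\top+g_{ia}e_i^\top).$$
With $s_b=x/\sqrt{v_b}$, it follows that $\pm G\preceq\Gamma_0$, where
$$\Gamma_0=\sum_{a<b}\sum_{i\in V_b}\big(s_be_ie_i^\top+s_b^{-1}g_{ia}g_{ia}^\top\big).$$

Fix $a<b$. The terms $s_be_ie_i^\top$ contribute a diagonal of Euclidean norm $x$. The other terms contribute at most $4\deg_b(j)/(v_av_bs_b)$ at each $j\in V_a$, so their diagonal has norm at most
$$4\chi_{ab}\,\frac{k}{nx}\sqrt{\frac{v_b}{v_a}}\le6\chi_{ab}\,x.$$
By (10), $\|D_{\Gamma_0}\|_F\le CJ^2x$.

Each row of $\Gamma_0$ has at most $(8k)^2+1$ nonzero entries, and $2(\Gamma_0)_{ij}^2\le(\Gamma_0)_{ii}^2+(\Gamma_0)_{jj}^2$. Consequently,
$$\|G\|_F\le\|\Gamma_0\|_F\le CJ^2kx.$$

*Step 3: the landmarks.* The matrix $H-G$ vanishes on $\Omega$ and on the diagonal, but it may be visible to the landmarks. We correct it.

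On symmetric matrices, let $\mathsf O$ be the restriction to the edges and the diagonal, and let $\mathsf L(A)=A-(I-Q)A(I-Q)$. Both are orthogonal projections. We have $\|\mathsf L(A)\|_F^2\le2\|AQ\|_F^2$, and $\mathsf L(A)=0$ exactly when $AQ=0$.

A row of $\mathsf O(A)$ has at most $9k$ nonzero entries. The corresponding principal submatrix of $Q$ has trace, and hence norm, at most $9k\gamma$. Therefore
$$\|\mathsf L\mathsf O\|^2\le18k\gamma\le1/2 .$$
It follows that $\mathsf L(I-\mathsf O)\mathsf L\succeq\frac12I$ on the range of $\mathsf L$.

Solve $\mathsf L(I-\mathsf O)A=\mathsf L(G)$ for $A$ in this range, and put $A'=(I-\mathsf O)A$. Since $G=\mathsf O(G)$ and $n\ge C_1k^3m'$,
$$\|A'\|_F\le2\|\mathsf L(G)\|_F\le C\sqrt{k\gamma}\,\|G\|_F\le CJ^2x.$$
Both $\mathsf O$ and $\mathsf L$ annihilate $H-G+A'$. Hence
$$B=W(H-G+A')W=H-G+WA'W$$
vanishes on $\Omega$ and on the diagonal, and satisfies $B\bar P=0$. Finally, take $\Gamma=\Gamma_0+|WA'W|$, where $|\cdot|$ is the matrix absolute value. The added term has Frobenius norm at most $\|A'\|_F$, so all three bounds hold. ∎

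**Theorem 2.** *Let the teacher be well-conditioned, and let $k\ge d\ge2$ and $n\ge C_1k^3(m+d)$, for a sufficiently large absolute constant $C_1$. Consider any loss based on $m$ landmarks and at most $nk$ pairs.*

*(a) Its distortion is at least $1+c\min\{1,d^{3/4}/\sqrt k\}$.*

*(b) If $J\ge1$ is an integer, $0<\delta<1$ and $k\le c\,\delta^3J^{-4}d^{1+1/(2J)}$, then its distortion is at least $(1-\delta)(J+1)$.*

*Proof.* Given the vectors of Lemma 3, let $Z_0=\sum_af_af_a^\top$. Then
$$Z_0+H=\Big(\sum_af_a\Big)\Big(\sum_af_a\Big)^\top,\qquad\|D_{Z_0}\|_F^2\le32\theta^{-J}/n. \tag{11}$$

(a) Apply Lemma 3 with $J=1$ and $\theta=1/d$. Put $\epsilon=\min\{1/2,d^{3/4}/\sqrt k\}$, so that $\epsilon x\le\sqrt{d/n}$. For large $C_1$,
$$\|B-H\|_F\le\|\Gamma\|_F\le C\sqrt{k^3/n}\le1/20.$$
Define
$$Z^-=Z_0+\tfrac12H+\epsilon\Gamma,\qquad Z^+=Z^-+\epsilon B.$$
The matrix $Z_0+sH$ is PSD for $0\le s\le1$, and $\Gamma+B-H\succeq0$. So $Z^-$ and $Z^+$ are PSD. By (8) and (11), $\|\Delta(Z^-)\|_F\le C$.

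We have $\Delta(Z^+)=\Delta(Z^-)+\epsilon B$. Since $BY=0$,
$$\|\Delta(Z^+)\|_F^2-\|\Delta(Z^-)\|_F^2\ge2\epsilon\langle\Delta(Z^-),B\rangle=2\epsilon\langle Z^-,B\rangle.$$
Now $\langle Z_0+\frac12H,H\rangle=1$, and the bounds on $B-H$ and $\Gamma$ give $\langle Z^-,B\rangle\ge1/2$. The ratio (9) is therefore at least $1+c\epsilon$.

(b) Define $\theta$ by $\theta^{-J}=(\delta/80)^2d$. Then $\theta^{-J}\le k$ and $\sqrt\theta\le(80/\delta)\,d^{-1/(2J)}$. The assumption on $k$ gives
$$\sqrt\theta\le k\sqrt\theta/d\le80c\,\delta^2J^{-4}. \tag{12}$$
For small $c$ we have $\theta\le1/2$, so Lemma 3 applies. Define
$$Z^-=Z_0+\Gamma,\qquad Z^+=Z^-+B=(Z_0+H)+(\Gamma+B-H).$$
Both matrices are PSD, and they have the same diagonal.

By (8), (11) and $k\le\sqrt{n/d}$, the distances $\|\Delta(Z^-)-Z_0\|_F$ and $\|\Delta(Z^+)-(Z_0+H)\|_F$ are at most
$$2\|\Gamma\|_F+\sqrt{2n/d}\,\big(\|D_{Z_0}\|_F+\|D_\Gamma\|_F\big)\le\frac\delta{10}+CJ^2\sqrt{k\sqrt\theta/d}\le\frac\delta5.$$
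The last step uses (12) with $c$ small. Since $\|Z_0\|_F=\sqrt{J+1}$ and $\|Z_0+H\|_F=J+1$, the ratio (9) is at least
$$\Big(\frac{J+1-\delta/5}{\sqrt{J+1}+\delta/5}\Big)^2\ge(1-\delta)(J+1).\qquad∎$$

The proof explains why integers appear. A student can place one unit of error on each of $J+1$ sets of examples, whose sizes range from about $n$ to about $n/d$. If these errors point in orthogonal directions, the loss is $J+1$. If they are aligned, it is $(J+1)^2$. The design cannot tell the difference when consecutive sizes differ by much more than $(k/d)^2$.

Note also that $m$ enters Theorem 2 only through the condition on $n$. Adding landmarks does not help while that condition holds.

### 3.4 The Optimal Trade-off

Combining the two theorems determines the optimal distortion.

**Corollary 2.** *Let $k\ge d\ge2$ and $n\ge2C_1k^4$, and write $\kappa^*=\kappa^*(n,d,k)$.*

*(a) Let $0<\epsilon\le c$. If $k\ge Cd^{3/2}\epsilon^{-2}\log^5(d/\epsilon)$, then $\kappa^*\le1+\epsilon$. If $k\le c\,d^{3/2}\epsilon^{-2}$, then $\kappa^*>1+\epsilon$.*

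*(b) Fix $a>1$ such that $1/(2a-2)$ is not an integer. If $k=d^a$, then*
$$\kappa^*\to\Big\lceil\frac1{2a-2}\Big\rceil\qquad\text{as }d\to\infty.$$

*(c) Fix $A\ge8$. If $k=d\log^Ad$, then $\kappa^*=\Theta_A(\log d/\log\log d)$ as $d\to\infty$.*

*The upper bounds need no condition on $n$.*

*Proof.* For the upper bounds, choose $U$ whose span contains the range of the teacher, so that $\tau=0$.

Part (a) follows from Theorem 1(a), with $\epsilon$ divided by a constant, and Theorem 2(a).

For (b), let $J=\lceil1/(2a-2)\rceil$. Then $a>1+1/(2J)$, so Theorem 1(b) gives $\limsup\kappa^*\le J$. If $J\ge2$, then also $a<1+1/(2J-2)$. Theorem 2(b) with parameter $J-1$ gives $\liminf\kappa^*\ge J$. If $J=1$, this last inequality is trivial.

For (c), apply Theorem 1(b) with $J=\lceil\log d/\log\log d\rceil$ and $\epsilon=c/J$. This gives distortion $\mathcal O(J)$ with budget $\mathcal O(d\log^{7.5}d)$. For the lower bound, apply Theorem 2(b) with $\delta=1/2$ and $J=\lfloor\log d/(2(A+5)\log\log d)\rfloor$. Its condition holds for large $d$, because $d^{1/(2J)}\ge\log^{A+5}d$. ∎

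### 3.5 Connection to Existing Losses

The KDA loss reads only similarities to landmarks. A fixed schedule of mini-batches with squared error yields a weighted sum over pairs. The following comparison shows that each form alone loses a power of $d$ at the budgets above.

**Theorem 3.** *Let the teacher be well-conditioned.*

*(a) If $n\ge4dm$, every loss that reads only $m\ge1$ landmarks has distortion at least $cd$.*

*(b) If $1\le k\le n/d$, every loss $\sum_{i,j}w_{ij}\Delta_{ij}^2$ with nonnegative weights on at most $nk$ pairs has distortion at least $cd/\sqrt k$. This holds already on students of rank at most $d+1$.*

*Proof.* Both claims are trivial for bounded $d$, so assume that $d$ is large.

(a) Take $d$ disjoint sets of size $\lfloor n/d\rfloor$. The extreme point argument of Lemma 3 gives unit vectors $f_1,\dots,f_d$ on these sets, with $P^\top f_a=0$ and $\|f_a\|_\infty^2\le4d/n$. Let
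$$Z^-=\sum_af_af_a^\top,\qquad Z^+=\Big(\sum_af_a\Big)\Big(\sum_af_a\Big)^\top.$$
Their difference is invisible, and their Frobenius norms are $\sqrt d$ and $d$. The right-hand side of (8) is at most $\sqrt{8d}$ for both. So the ratio (9) is at least $cd$.

(b) Symmetrize and rescale the weights so that $\ell\le\hat\ell\le\kappa\ell$. Some example, say the first, has a set $\mathcal I$ of at most $2k$ neighbors. Write $Y_{ij}=\langle y_i,y_j\rangle$ with $y_i\in\mathbb R^d$.

Rotate only $y_1$, by an infinitesimal angle, towards a unit vector $v\perp y_1$. This gives
$$\sum_jw_{1j}\langle v,y_j\rangle^2\ge\sum_j\langle v,y_j\rangle^2.$$
Summing over an orthonormal basis of $y_1^\perp$,
$$\sum_{j\in\mathcal I}w_{1j}\ge\sum_j(1-Y_{1j}^2)\ge n/2.$$

Now let $z_\pm=e_1\pm k^{-1/4}\mathbf 1_{\mathcal I}$. The matrices $\Delta(z_+z_+^\top)$ and $\Delta(z_-z_-^\top)$ differ by $2k^{-1/4}$ at $(1,j)$ and $(j,1)$ for every $j\in\mathcal I$. One of them therefore has weighted squared norm at least $n/\sqrt k$. By (8), both have Frobenius norm at most
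$$1+2\sqrt k+\sqrt{6n/d}\le C\sqrt{n/d}.$$
Hence $\kappa\ge cd/\sqrt k$. ∎

## 4 Conclusions

In this work, we determined, up to logarithmic factors, how many fixed similarities are needed to represent the full kernel transfer loss. For a normalized teacher of rank $d$, students of arbitrary width and sufficiently many examples, accuracy $1\pm\epsilon$ costs about $d^{3/2}/\epsilon^2$ similarities per example. With fewer similarities, the optimal distortion passes through the integers $2,3,4,\dots$. The loss that attains these rates adds sampled residual pairs to the landmark term of KDA.

We have not studied how fast gradient methods minimize this loss, and we report no experiments. It also remains open whether the logarithmic factors can be removed, and what the trade-off is when $n$ is small compared with $k^4$.
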